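# Conjugate gradient algorithms with frozen limited memory scaling can fail on smooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm CG–LBFGS–2 of Pytlak and Tarnawski builds a limited memory BFGS matrix from its last $m$ steps and keeps it as the scaling matrix for the next $N$ conjugate gradient iterations. We show that a bad scaling matrix can produce steps from which another bad matrix is built, indefinitely. Let the line search parameters satisfy $0<\mu<1/2$ and $\mu<\eta<1$, and let $m_0\le m\le N$, where $m_0$ is a large constant depending on $\mu,\eta$. We construct a convex $C^2$ function of seven variables, with bounded Hessian and bounded level sets, and strong Wolfe step-sizes for which the iterates converge to a nonstationary point. On strongly convex problems with condition number $\kappa\ge N^C$, the worst case over such step-sizes is $\kappa^{\Theta(m)}$ iterations.

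**Key words:** *preconditioned conjugate gradient, limited memory BFGS, global convergence, worst-case complexity*

**Mathematics Subject Classification:** *90C06, 90C25, 90C53, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and only its values and gradients are available. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Pytlak and Tarnawski [16] solve (1.1) by applying the method of shortest residuals ([5], [15]) in the variables $Dx$. With $H=(D^TD)^{-1}$, $\hat g=D^{-T}g$ and $\hat d=Dd$, their direction is

$$\hat d_k=-\mathbf{Nr}\{\hat g_k,-\hat\beta_k\hat d_{k-1}\},\qquad \hat\beta_k=\frac{g_k^THg_k}{|y_{k-1}^THg_k|},\tag{1.2}$$

where $\mathbf{Nr}\{a,b\}$ is the shortest vector of the segment $[a,b]$. The matrix $H$ is obtained from a multiple of the identity by $m$ BFGS updates

$$H\mapsto V_iHV_i^T+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{s_iy_i^T}{s_i^Ty_i}.\tag{1.3}$$

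Their first algorithm follows Buckley and LeNir [3]. The second, CG–LBFGS–2, rebuilds $H$ from the last $m$ steps once every $N$ iterations ($N$ is called $n_r$ in [16]) and freezes it in between. If $m\le N$, as in the experiments of [16], each matrix is built entirely from steps taken under its predecessor.

Convergence of this algorithm is proved in [16] for strongly convex $f$. The proof follows Liu and Nocedal [10] and rests on bounds for $H$ which are exponential in $m$, as are the more recent bounds in [11]. For other functions, Theorem 4 of [16] assumes that the matrices and their inverses stay bounded.

The full BFGS method needs no such assumption, because its updates correct a bad matrix. It converges on smooth convex functions with bounded level sets [13], and its complexity on strongly convex functions is polynomial in the condition number [8]. The counterexamples for conjugate gradient and BFGS methods in [4], [7], [12], [14] use nonconvex functions, and those in [1], [18] use nonsmooth ones. The example in [9] concerns the DFP update.

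We ask whether the frozen matrices also correct themselves, and show that they need not. Suppose that $0<\mu<1/2$, $\mu<\eta<1$ and $m_0\le m\le N$.

* The iterates can converge to a nonstationary point of a convex $C^2$ function with bounded Hessian and bounded level sets (Theorem 7).
* On a strongly convex function with condition number at most $\kappa$, where $\kappa\ge N^C$, halving the gradient norm can take $\kappa^{cm}$ iterations (Theorem 9). Thus the exponential dependence on $m$ in the classical bound is attained.

Both results hold in $\mathbb R^7$, from the standard start $H=I$, with no skipped pairs, and for suitably chosen strong Wolfe step-sizes. We have not found either result in the literature. The constants $m_0,c,C$ depend only on $\mu,\eta$ and are not computed. As in Powell's examples [14], we prescribe iterates and gradients first and interpolate afterwards.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For points with prescribed values and gradients we call

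$$G(k,l)=f_k-f_l-g_l^T(x_k-x_l)$$

their *gap*.

## 2 The Algorithm

**Algorithm.** Parameters: $0<\mu<1/2$, $\mu<\eta<1$, $m\le N$. Data: $x_0$.

1. Set $k=0$ and $H=I$.
2. If $N$ divides $k$, put $d_k=-Hg_k$. Otherwise use (1.2). If $d_k=0$, stop.
3. Choose $\alpha_k>0$ such that
$$f(x_k+\alpha_kd_k)-f(x_k)\le-\mu\alpha_k\|\hat d_k\|^2,\qquad \nabla f(x_k+\alpha_kd_k)^Td_k\ge-\eta\|\hat d_k\|^2.\tag{2.1}$$
4. Put $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.
5. If $N$ divides $k$, rebuild $H$ from $\gamma^{-1}I$, $\gamma=\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$, by the updates (1.3) with $i=k-m,\dots,k-1$. Go to Step 2.

The $N$ iterations which share one matrix form a *cycle*. In [16] the restart is written as $\hat\beta=0$. Taken literally this would give $d_k=0$, so we use its intended meaning. Our $\gamma$ is that of (4.17) in [16]. The listing there makes the first cycle one step longer, and our constructions allow either length.

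All our directions will satisfy $g_k^Td_k=-\|\hat d_k\|^2$, which holds unless the shortest vector in (1.2) is the second endpoint. Then (2.1) follows from the strong Wolfe conditions

$$f_{k+1}-f_k\le\mu g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le-\eta g_k^Ts_k.\tag{2.2}$$

A cycle remains a cycle, with other step-sizes, if $H$ is multiplied by a positive number. The same is true if gradients, points and values are multiplied by $\sigma$, $\ell$ and $\sigma\ell$, where $\sigma,\ell>0$. The next matrix is then multiplied by $\ell/\sigma$.

**Lemma 1.** *Let $d_k$ be given by (1.2).*

*(a) If $0<|y_{k-1}^THg_k|<-g_k^Td_{k-1}$, then $d_k=-Hg_k$.*

*(b) If $d_{k-1}=-Hg_{k-1}\neq0$, $g_k\ne0$ and $g_k^THg_{k-1}=0$, then*

$$d_k=-H\Big(g_{k-1}+\frac{\|\hat g_{k-1}\|^2}{\|\hat g_{k-1}\|^2+\|\hat g_k\|^2}\,y_{k-1}\Big),$$

*and $V_kV_{k-1}$ annihilates $Hg_{k-1}$ and $Hg_k$.*

*Proof.* Part (a) holds because $\mathbf{Nr}\{a,b\}=a$ when $a^Tb\ge\|a\|^2$. In (b) we have $\hat\beta_k=1$ and orthogonal endpoints, which gives the formula. It implies $y_{k-1}^Ts_k=0$, so $V_{k-1}s_k=s_k$. Since $V_is_i=0$, the product annihilates $s_{k-1}$ and $s_k$, and these span the same plane as $Hg_{k-1},Hg_k$. □

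The next lemma is the argument of [10], [16] with explicit constants.

**Lemma 2.** *Let $0\prec M_lI\preceq\nabla^2f\preceq M_uI$ and $\kappa=M_u/M_l$. Every completed cycle multiplies $f-\min f$ by at most*

$$1-\frac{2\mu(1-\eta)}{(m+1)^2\kappa^{m+2}}.$$

*Proof.* We have $M_l\|s_i\|^2\le s_i^Ty_i$ and $\|y_i\|^2\le M_us_i^Ty_i$. Hence $\gamma\in[M_l,M_u]$, $\|V_i\|^2\le\kappa$ and $\|H\|\le(m+1)\kappa^m/M_l$ for each rebuilt matrix. The update formula for $H^{-1}$ gives

$$\|H^{-1}\|\le\gamma+\sum_i\|y_i\|^2/s_i^Ty_i,\tag{2.3}$$

so $\operatorname{cond}H\le(m+1)^2\kappa^{m+1}$. By (2.1), the first step of a cycle decreases $f$ by at least

$$\frac{\mu(1-\eta)(g^THg)^2}{M_u\|Hg\|^2}\ge\frac{\mu(1-\eta)\|g\|^2}{M_u\operatorname{cond}H}.$$

It remains to use $\|g\|^2\ge2M_l(f-\min f)$. □

## 3 A Model Cycle

In this section $H=I$ and the function has the form $\varphi(v)+t$, with $(v,t)\in\mathbb R^3\times\mathbb R$. We construct a cycle along which products of the matrices $V_i$ grow exponentially. Model quantities carry a bar, $\bar e=(0,0,0,1)$, and $z'$ denotes the first three coordinates of $z\in\mathbb R^4$.

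A *node* is a triple $X=(v_X,w_X,\varphi_X)$, with gradient $\bar g_X=(w_X,1)$. The node $(0,0,0)$ is the *origin*. A finite set of nodes is *convex* if

$$G(X,Y)=\varphi_X-\varphi_Y-w_Y^T(v_X-v_Y)>0\qquad(X\ne Y).$$

A *plain* node has the direction $\bar d_X=-\bar g_X$. A *conjugate* node has a single predecessor, which is plain and has an orthogonal gradient, and its direction is that of Lemma 1(b). In both cases $\bar e^T\bar d_X=-1$.

We call $X\to Y$ a *step* if, for some $\alpha>0$,

$$v_Y=v_X+\alpha\bar d_X',\qquad \varphi_Y-\varphi_X-\alpha<-\mu\alpha\|\bar d_X\|^2,\qquad|\bar g_Y^T\bar d_X|<\eta\|\bar d_X\|^2,\tag{3.1}$$

and, when $Y$ is plain and is not the origin,

$$0<|(\bar g_Y-\bar g_X)^T\bar g_Y|<-\bar g_Y^T\bar d_X.\tag{3.2}$$

The matrix $\bar V$ of a step fixes $\bar e$. Its leading $3\times3$ block is $I-\bar s'\bar y'^T/\bar s'^T\bar y'$, and the block of a product is the product of the blocks. Let $P_X$ be the orthogonal projector onto $w_X^\perp$. Fix $q>1$ with $(1+q)/(1+q^2)<\eta$.

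**Lemma 3.** *Let a convex set contain the origin, a plain node $X$ with a step to the origin, and a plain node $Y$, possibly the origin. Let $e_1,e_2,e_3$ be an orthonormal basis of $\mathbb R^3$ such that*

$$w_X^T(e_1+(q-1)e_2)\ne0,\qquad w_Y^T(e_1+qe_2)>0\ \text{ unless $Y$ is the origin}.\tag{3.3}$$

*Put $w_1=-(e_1+(q-1)e_2)/R$, and let $b_R\to e_1$ as $R\to\infty$. For large $R$ one can add nodes $X_1,X_2,X_3$, keeping the set convex, so that $X\to X_1\to X_2\to X_3\to Y$ are steps. Only $X_2$ is conjugate, $w_{X_1}=w_1$, and $w_{X_2}-w_1$ is parallel to $b_R$. The block of the product of the four step matrices tends to $e_3e_3^TP_X$.*

*Proof.* We index the new data by $1,2,3$. Take $v_1=\pm v_X/R$ with $w_1^Tv_1>0$, and $\varphi_1=w_1^Tv_1/2$. Choose $w_2\in w_1+\mathbb Rb_R$ with $\bar g_2^T\bar g_1=0$. Then $w_2/R\to e_1$ and $R\bar d_2'\to(q-1)e_2$.

Define $v_2,v_3$ by the step-sizes $R^2$ and $R^2/(q-1)$. Let $w_3$ be $1+R^{-3}$ times the orthogonal projection of $w_2$ onto $\mathbb R(v_3-v_Y)$. Then

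$$\frac{v_2}R\to e_1+(q-1)e_2,\qquad\frac{v_3}R\to e_1+qe_2,\qquad\frac{w_3}R\to\frac{e_1+qe_2}{1+q^2}.$$

Put $\omega=q/(1+q^2)$, $\varphi_2=R^2/2$ and $\varphi_3=(1+\omega)R^2/2$.

The node $X_1$ tends to the origin and has positive gaps with it. Hence its gaps with all old nodes are positive for large $R$. Divided by $R^2$, the gaps between $X_2$ and an old node or $X_1$ tend to $1/2$. Those of $X_3$ tend to $(1\pm\omega)/2$, and the two gaps between $X_2$ and $X_3$ tend to $\omega/2$. So the set is convex.

The step $X\to X_1$ satisfies (3.1) by continuity. For the other three, the ratio of the decrease of $\varphi+t$ to $\alpha\|\bar d\|^2$ tends to $1/2$, $1-\omega(q-1)/2$ and $(1+\omega)/2$, all greater than $\mu$. The ratio of the final slope to $-\|\bar d\|^2$ tends to $0$, $(1+q)/(1+q^2)$ and $0$. This proves (3.1).

At $X_1$ and $X_3$ the middle term of (3.2) is nonzero and tends to zero, while the right side has a positive limit. If $Y$ is not the origin, (3.2) holds there because $\bar g_Y^T\bar g_3\to+\infty$.

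Finally, the first block tends to $P_X$. The next two steps and gradient differences lie in $e_3^\perp$ in the limit, so by Lemma 1(b) their blocks multiply to $e_3e_3^T$. The limit of the last block fixes $e_3$. □

**Lemma 4.** *For every $K\ge3$ there is a convex set with steps $A\to B\to O$ and five closed walks from $O$, called rounds. No round repeats a node before returning to $O$. They all end with $A\to B\to O$ and are otherwise disjoint. The short round has 6 steps, the long round has 7, and three release rounds have 9 each. Moreover:*

*(i) The successor of $O$ in the short round is plain and has $\|w\|<1$. Also $\det(\bar d_A',\bar d_B',\bar d_O')\ne0$.*

*(ii) The product of the step matrices of the short round is $T=S\operatorname{diag}(\lambda,1,0,0)S^{-1}$, with $|\lambda|\ge2K$.*

*(iii) Each release round begins $O\to X_1\to X_2\to X_3$, where only $X_2$ is conjugate, and*

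$$\bar g_{X_2}-\bar g_{X_1}=c\,\big(u^*-(\bar e^Tu^*)\bar g_{X_1}\big),\qquad c\neq0.\tag{3.4}$$

*Here $u^*$ is the image of the first column $u$ of $S$ under the matrix of $O\to X_1$.*

*(iv) The nodes, step-sizes, $S^{\pm1}$, $\lambda$ and $c^{\pm1}$ are bounded by $K^C$, and all strict inequalities hold with margins at least $K^{-C}$. Here $C$ depends only on $\mu,\eta$.*

*Proof.* Put $a=(\eta-1)/2$ and $b=(\Gamma^2/4-a^2)^{1/2}$. For large $\Gamma$, and then large $\tau$, let

$$w_A=\tau(1,0,0),\qquad w_B=(-1/\tau,\tau\Gamma,0),\qquad w_O=\tau(a,\Gamma/2,b),$$

with $B$ conjugate and $A,O$ plain. Write $p_X=-\bar d_X'$. As $\tau\to\infty$,

$$p_B/\tau\to(\Gamma^2,\Gamma,0)/(1+\Gamma^2),\qquad w_O^Tp_B/\|p_B\|^2\to\eta/2.$$

Also $(\bar g_O-\bar g_B)^T\bar g_O=a\neq0$. Thus (3.2) and the slope condition in (3.1) hold along $A\to B\to O\to$ origin. Moreover, $w_X^Tp_X=\|p_X\|^2$, and $w_Y^Tp_X<\|p_X\|^2/2$ whenever $Y$ comes after $X$ in this chain.

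Define the positions backwards from the origin by step-sizes $\alpha_O,\alpha_B,\alpha_A$, and let $\varphi$ drop by $\alpha_X\|p_X\|^2/2$ on the step from $X$. Then (3.1) holds. Both gaps between $X$ and a later node increase linearly with $\alpha_X$. Taking $\alpha_O=1$, then $\alpha_B$ large, then $\alpha_A$ large, makes the set convex.

By Lemma 1(b), the block for $A\to B\to O$ is $M=z\,(0,0,1)$. Here $z$ has third coordinate 1 and is orthogonal to $w_B-w_A$ and $w_O-w_B$. As $\tau\to\infty$,

$$z\to(z_1,z_1/\Gamma,1),\qquad z_1=\frac{2b}{2-\eta},\qquad \frac{w_O^Tz}{\|w_O\|}\to\frac{\sqrt2z_1}\Gamma.$$

So we may assume $\|P_OM\|>4K$. This matrix has rank one, and hence some unit vector $e_3$ satisfies $|e_3^TP_OMe_3|>2K$. After a small change of $e_3$ we can complete it to a basis satisfying (3.3) for $X=O$, $Y=A$.

Lemma 3 now gives the short round, and the trace $\lambda$ of its block tends to $e_3^TP_OMe_3$. The matrix $T$ fixes $\bar e$ and has rank at most two by Lemma 1(b). This proves (ii), and (i) is clear.

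For the long round, add the plain node $(v_A+Rw_A,\,Rw_A,\,R^2\|w_A\|^2/2)$. Its gaps with old nodes, divided by $R^2$, tend to $\|w_A\|^2/2$. For large $R$ it has a step of size one to $A$. Join $O$ to it by Lemma 3.

For a release round, note that $P_Ou'\ne0$. Otherwise $u$ would be a combination of $\bar g_O$ and $\bar e$, and $\lambda u=Tu$ would be a multiple of $\bar e$. Apply Lemma 3 from $O$ to the origin, with $e_1$ along $P_Ou'$, $e_2$ along $w_O$, and $b_R$ the unit vector along $(u^*-(\bar e^Tu^*)\bar g_{X_1})'$. Then $b_R\to e_1$, and we get (3.4). Complete the round by applying Lemma 3 from $X_3$ to $A$. We do this three times.

The number of data is independent of $K$, and their conditions are semialgebraic jointly with $K$. Consider the infimum, over all solutions, of the largest of the absolute values and reciprocal margins in (iv). It is a finite nondecreasing function of $K$, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument [2, Section 2.6]. This proves (iv). □

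From now on $K\ge N$, and

$$p=\lfloor(m-63)/18\rfloor,\qquad\Lambda=K^{p/20}.$$

We write $a\lesssim b$ or $a=O^*(b)$ if $\|a\|\le K^Cb$ with $C$ depending only on $\mu,\eta$. Only finitely many such exponents occur. We choose $m_0$ so large that $m\ge m_0$ makes each of these factors $K^C$ at most $\Lambda^{1/100}$.

**Lemma 5.** *Let $m_0\le m\le N\le K$. There are data*

$$\bar x_i=(v_i,t_i),\qquad\bar g_i=(w_i,1),\qquad\bar f_i=\varphi_i+t_i\qquad(0\le i\le N),$$

*all $O^*(1)$, with $\bar x_0=0$, $\bar f_0=0$ and $\|w_0\|,\|w_N\|\le1$, which have the following properties.*

*(a) They form a cycle with $H=I$, step-sizes $\bar\alpha_i\lesssim1$ and $\bar g_i^T\bar d_i=-\|\bar d_i\|^2$. The inequalities (2.2) hold with margins $\gtrsim1$.*

*(b) At our choice the cycle is open, with $G(i,l)\gtrsim1$ for all $i\ne l$, or closed. A closed cycle has $v_N=0$, $w_N=w_0$, $\varphi_N=0$, and the same bound except for the pair $\{0,N\}$.*

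*(c) There are indices $N-m<k_1<k_2<k_3=N-9$ such that Lemma 1(b) applies at $k_j+1$, and Lemma 1(a) applies with margins $\gtrsim1$ at $k_j$ and $k_j+2$. Put $k_0=N-m-2$. For $k_{j-1}+2\le i\le k_j$,*

$$\bar V_{k_j-1}\cdots\bar V_i=\varepsilon_j^{-1}\bar z_j\bar a_i^T+\bar R_i.\tag{3.5}$$

*Here $0<|\varepsilon_j|\le\Lambda^{-20}$, $\bar z_j\in\bar y_{k_j}+\mathbb R\bar g_{k_j}$, $\bar a_i^T\bar e=0$, and $\bar z_j,\bar a_i,\bar R_i$ are $O^*(1)$. For each $j$, some $i$ with $k_{j-1}+2<i\le k_j$ has $|\bar a_i^T\bar s_{i-1}|\gtrsim1$.*

*Proof.* Start at the successor of $O$ in the short round and walk five steps to $O$. Next make $N-33-18p$ steps in short and long rounds. This is possible since that number is at least 30. Then make three *phases*, each consisting of $p$ short rounds and its own release round. Finish with the step from $O$ to the starting node. Let $k_j$ be the index of $X_1$ in the $j$th release round. At most 52 of the last $m$ steps precede the first phase.

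We perturb this walk to separate repeated visits. Let $\delta=K^{-C}$, with $C$ large compared with the exponents of Lemma 4. Until $\delta$ is fixed, the exponents hidden in $O^*$ do not depend on it. Let $o_i$ count the departures from $O$ among the first $i$ steps, except that $o_N=0$ in the closed case. With $z=w_O/\|w_O\|$, add $\delta^2o_iz$ to $w_i$.

In the basis $S$, the matrices $T_1,\dots,T_p$ of the short rounds of one phase are now within $\delta'=O^*(\delta^2)$ of $\operatorname{diag}(\lambda,1,0,0)$. Define $u_l=(1,\zeta_l)$ by $\zeta_0=0$ and $T_lu_{l-1}=\lambda_lu_l$. Induction gives $|\lambda_l|\ge K$ and $\|\zeta_l\|\le\delta'$. If the first basis vector is replaced by $u_{l-1}$ in the domain and by $u_l$ in the range, $T_l$ becomes

$$\begin{pmatrix}\lambda_l&b_l^T\\0&Q_l\end{pmatrix},\qquad\|b_l\|\le\delta',\quad\|Q_l\|\le1+2\delta'.$$

Multiplying these triangular matrices and returning to the original coordinates, we obtain

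$$T_p\cdots T_{l+1}=\lambda_p\cdots\lambda_{l+1}\,u_pc_l^T+O^*(1),\qquad c_l=O^*(1),\quad c_l^Tu_l=1.\tag{3.6}$$

Redefine $\bar g_{k_j+1}$ by (3.4), using $u_p$ in place of $u$ and the perturbed gradients, with $c$ chosen so that $\bar g_{k_j+1}^T\bar g_{k_j}=0$. This is a change of size $O^*(\delta^2)$ at a node visited once. Put $\bar z_j=cu^*$ and $\varepsilon_j^{-1}=\lambda_1\cdots\lambda_p$.

Each product in (3.5) is a product (3.6), possibly empty, with a bounded number of further factors. This proves (3.5). The identity

$$\bar V_5\cdots\bar V_0-I=-\sum_{l=0}^5\bar V_5\cdots\bar V_{l+1}\bar s_l\bar y_l^T/\bar s_l^T\bar y_l,$$

written for the first round of the phase, expresses $(T_1-I)u_0$ through its six propagated steps with coefficients $O^*(1)$. Since $|c_1^T(T_1-I)u_0|\ge1$, one of them gives $|\bar a_i^T\bar s_{i-1}|\gtrsim1$. The left side of (3.5) fixes $\bar e$ and $\|\bar z_j\|\ge1$, so $\bar a_i^T\bar e=O^*(|\varepsilon_j|)$. We move this component into $\bar R_i$.

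The matrices $\bar V_i$ do not depend on the step-sizes, which we adjust next. Shorten each step-size at $O$ by $(o_{i+1}-o_i)\delta/\|w_O\|$. The directions given by (1.2) have changed by $O^*(\delta^2)$, so at a visit to the node $X$,

$$v_i=v_X+\delta o_iz+O^*(\delta^2).$$

In the closed case, Lemma 4(i) lets us restore $v_N=v_0$ by changing three step-sizes by $O^*(\delta^2)$. Put

$$\varphi_i=\varphi_X+w_X^T(v_i-v_X)+\delta^3o_i^2/2.$$

Two visits to one node then have the gap $\delta^3(o_i-o_l)^2/2+O^*(\delta^4)$, and $o_i\ne o_l$ except at the ends of a closed cycle. All other gaps and inequalities have changed by $O^*(\delta)$ and keep their margins. At conjugate nodes the shortest vector stays inside its segment. Fixing $\delta$, and translating points and values, completes the proof. □

## 4 Scaling Matrices

We now embed the model in $\mathbb R^7$. By Lemma 1(b), the two steps from $k_j$ annihilate the large vector $\varepsilon_j^{-1}\bar z_j$. A very small change of one gradient makes them leave a prescribed remainder, and three such remainders suffice to shape the next matrix.

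For a linear isometry $\iota:\mathbb R^3\to\mathbb R^7$, a unit vector $e$ orthogonal to its range, $L>0$ and $w\in\mathbb R^3$, define

$$J[\iota,e,L,w]\,z=\iota(z'-z_4w)+z_4Le,\qquad z\in\mathbb R^4.$$

Fix a model cycle. Call $(J,H)$ *admissible* if either $H=I$ and $J:\mathbb R^4\to\mathbb R^7$ is an isometry, or $H\succ0$, $J=J[\iota,e,L,w_0]$ with $2\le L\le\Lambda$, and

$$J^THJ=hI,\qquad h\|H^{-1}\|\le\Lambda^3,\qquad\|E\|\le2,\quad\text{where }E=HJ/h.\tag{4.1}$$

In the first case (4.1) holds with $h=1$. In both cases $J^TE=I$, and $J$ is isometric on $\bar e^\perp$.

**Lemma 6.** *There is $\nu\gtrsim1$ with the following property. Let $(J,H)$ be admissible and $0\le(1-\theta)\|J\bar g_N\|\le\nu$. Let $J_+=J[\iota_+,e_+,L_+,w_+]$, where $\iota_+$ maps onto $W=(\operatorname{range}J)^\perp$, and*

$$e_+=J\bar g_N/\|J\bar g_N\|,\qquad\Lambda/2\le L_+\le\Lambda,\qquad\|w_+\|\le1.$$

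*Then there are gradients with $g_0=J\bar g_0$ and $g_N=\theta J\bar g_N$ for which the directions of a cycle with matrix $H$ and the step-sizes $\bar\alpha_i/h$ give*

$$g_i=J\bar g_i+O^*(\Lambda^{-16}),\qquad s_i=E\bar s_i+O^*(\Lambda^{-16})\qquad(i<N).\tag{4.2}$$

*They satisfy $g_i^Td_i=-\|\hat d_i\|^2$ and the slope condition in (2.2). The matrix $H_+$ built in Step 5 satisfies (4.1) with $J_+$, and*

$$h_+\gtrsim\Lambda^2,\qquad E_+z=\iota_+z'+O^*(\|z\|/\Lambda).\tag{4.3}$$

*Proof.* *The unperturbed cycle.* First take $g_i=J\bar g_i$ for all $i$. Since $D^{-T}J$ is a multiple of an isometry, $d_i=HJ\bar d_i$. Thus $s_i=E\bar s_i$, $y_i=J\bar y_i$ and $s_i^Ty_i=\bar s_i^T\bar y_i\gtrsim1$. Also $V_i=I+E(\bar V_i-I)J^T$, so (3.5) becomes

$$V_{k_j-1}\cdots V_i=\varepsilon_j^{-1}E\bar z_ja_i^T+R_i,\qquad a_i=J\bar a_i,\quad R_i=I+E(\bar R_i-I)J^T.$$

Both $a_i$ and $R_i$ are $O^*(1)$, because $\bar a_i^T\bar e=0$ and $\bar R_i\bar e=\bar e$.

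The orthogonal complement of $J(\bar e^\perp)$ is $\mathcal P=W\oplus\mathbb Rb$, where $b\in\operatorname{range}J$ is a unit vector with $e_+^Tb\ge1/\sqrt2$. Vectors of $\mathcal P$ are fixed by all $V_i,R_i$ and are orthogonal to all $a_i$.

Put $\tilde J=J_+/L_+$, so that $\|\tilde J\|\le2$. For a $4\times3$ matrix $X=O^*(1)$ there is a unique $\Xi=(\xi_1,\xi_2,\xi_3)$ with columns in $\mathcal P$ and $\tilde J^T\Xi=X$. Its components in $W$ are $O^*(\Lambda)$, and those along $b$ are $O^*(1)$.

*The perturbation.* Multiply $g_N$ by $\theta$. For $k=k_j$, $j=1,2,3$, replace $g_{k+1}$ by

$$g_k+\frac{J\bar y_k-\varepsilon_jhH^{-1}\xi_j}{1+\varepsilon_jg_k^T\xi_j/\|\bar g_k\|^2}.$$

This preserves $g_{k+1}^THg_k=0$. By (4.1), $g_{k+1}$ changes by $O^*(\Lambda^{-16})$ and $Hg_{k+1}/h$ by $O^*(\Lambda^{-18})$. The products $g_i^THg_{k+1}/h$ therefore change by $O^*(\Lambda^{-17})$. So Lemma 1(b) still applies at $k+1$ and Lemma 1(a) at $k+2$, and no later direction changes. This gives (4.2) and the slope conditions.

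By Lemma 1(b), $\Pi_j=V_{k+1}V_k$ now annihilates $E\bar g_k$ and $E\bar y_k-\varepsilon_j\xi_j$. Hence $\Pi_jE\bar z_j=\varepsilon_j\Pi_j\xi_j$, and we have exactly

$$V_{k_j+1}\cdots V_i=\Pi_j(\xi_ja_i^T+R_i),\qquad k_{j-1}+2\le i\le k_j.\tag{4.4}$$

*The new matrix.* By (1.3), $H_+=ZZ^T$. The columns of $Z$ are the seven columns of $\gamma^{-1/2}V_{N-1}\cdots V_{N-m}$ and the vectors

$$V_{N-1}\cdots V_{i+1}s_i/(s_i^Ty_i)^{1/2},\qquad N-m\le i<N.$$

For small $\nu$ we have $\gamma^{\pm1}\lesssim1$, and $\gamma$ does not depend on $X$. Each column involves at most three factors (4.4), each $O^*(\Lambda)$, and a bounded number of other factors.

In these expressions replace the $\Pi_j$, and the other occurrences of perturbed pairs, by their unperturbed versions, keeping $\gamma$. Each $\xi_j$ then passes through all later factors unchanged. Therefore

$$Z=Z_0+\Xi A+\mathcal E(X),\qquad\mathcal E(X)=O^*(\nu+\Lambda^{-13}),\tag{4.5}$$

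where $Z_0$ and $A$ are $O^*(1)$ and independent of $X$, and $\mathcal E$ is continuous. The term $\nu$ comes from the last pair. It carries no factor $\Lambda$ because both versions of $V_{N-1}$ fix $W$.

The three steps singled out in Lemma 5(c) give a triangular $3\times3$ submatrix of $A$ whose diagonal entries have modulus $\gtrsim1$. Hence $A^\dagger=A^T(AA^T)^{-1}$ is $O^*(1)$. Also, the unit vector $\beta=(b,0)\in\mathbb R^{7+m}$ satisfies $A\beta=0$ and $Z_0\beta=\gamma^{-1/2}b$.

Restrict $X$ to the ball $\|X\|\le4(\|Z_0\|+1)\|A^\dagger\|$. Fix $\nu=K^{-C}$ so that $\|\mathcal E\|\le\min\{1,\gamma^{-1/2}/8\}$ on this ball.

*The choice of $X$.* Put

$$Y=\tilde J^T(Z_0+\mathcal E(X)),\qquad Q=Y(I-A^\dagger A)Y^T,\qquad\rho=\lambda_{\max}(Q).$$

Then

$$\tilde J^TH_+\tilde J=Q+(X+YA^\dagger)AA^T(X+YA^\dagger)^T.\tag{4.6}$$

We have $\rho\ge\|Y\beta\|^2\ge1/(16\gamma)$, while the first three rows of $Y$ are $O^*(1/\Lambda)$. So $\rho I-Q$ is singular and positive semidefinite, and its leading $3\times3$ block is positive definite. Let $U$ be its first three columns multiplied by the inverse square root of that block. Then $U$ is continuous in $X$, $UU^T=\rho I-Q$ and $\|U\|\le\|Y\|$.

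The continuous map $X\mapsto U(AA^T)^{-1/2}-YA^\dagger$ takes the ball into itself. By Brouwer's theorem it has a fixed point, at which (4.6) equals $\rho I$. Thus $J_+^TH_+J_+=h_+I$ with $h_+=\rho L_+^2$ and $\rho^{\pm1}\lesssim1$.

By (2.3), $\|H_+^{-1}\|\lesssim1$, so $h_+\|H_+^{-1}\|\le\Lambda^3$. From $J_+^TE_+=I$ we get $\iota_+^TE_+z=z'$. For a unit vector $\omega\perp W$, (4.5) gives $\omega^TH_+\omega\lesssim1$, and so

$$|\omega^TE_+z|\le(\omega^TH_+\omega/h_+)^{1/2}\|z\|\lesssim\|z\|/\Lambda.$$

This proves (4.3) and $\|E_+\|\le2$. □

The conditions (4.1) contain no hidden constants, so the exponents do not grow when Lemma 6 is applied repeatedly.

## 5 Convex Problems

**Theorem 7.** *Let $0<\mu<1/2$, $\mu<\eta<1$ and $m_0\le m\le N$. There are a convex $f\in C^2(\mathbb R^7)$, with bounded Hessian and bounded level sets, and an infinite run of the Algorithm, with bounded step-sizes satisfying (2.1) and (2.2), such that $x_k\to x_*$ and $\nabla f(x_*)\ne0$.*

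*Proof.* In cycle $r=0,1,\dots$ use an open model cycle with $K_r=(N+1)^{2^r}$. Put $\Lambda_r=K_r^{p/20}$, so that $\Lambda_{r+1}=\Lambda_r^2$. In estimates for cycle $r$, the symbol $\lesssim$ refers to $K_r$.

Start with an isometry and $H=I$. Apply Lemma 6 with $\theta=1$, $L_+=\Lambda_r$, and $w_+$ equal to $w_0$ of the next model cycle. The resulting pair is admissible for that cycle. Multiply the gradients of cycle $r$ by $\sigma_r$ and its steps by $\ell_r$, and define values, as follows:

$$\sigma_0=1,\quad\sigma_r=\|g_{rN}\|\Lambda_r^{-1/2}\ \ (r\ge1),\qquad\ell_r=\Lambda_r^{-1/8},\qquad f_{rN+i}=f_{rN}+\sigma_r\ell_r\bar f_i.$$

Consecutive cycles then agree at their common point. By Lemmas 5 and 6 and the scaling remark in Section 2, the data form a run satisfying (2.2). For $r\ge1$ its step-sizes are $\bar\alpha_i\ell_r\sigma_{r-1}/(\ell_{r-1}\sigma_rh)$ with $h\gtrsim\Lambda_r$, so they tend to zero.

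Within cycle $r$, points differ by $O^*(\ell_r)$ and gradients by $O^*(\sigma_r)$. Since $1\le\|g_N\|\le\sqrt2$, we get $1/2\le\|g_{rN}\|\le2$ for all $r$. Thus $x_k$ converges and $g_k$ has a nonzero limit. It remains to interpolate.

Let $rN\le k<u=(r+1)N$. By (4.2) and $J^TE=I$, both gaps between $k$ and any $l\in(k,u]$ are $\gtrsim\sigma_r\ell_r$. For $l>u$, summation over the later cycles gives

$$\|x_l-x_u\|\lesssim\ell_{r+1},\qquad\|g_l-g_u\|\lesssim\sigma_{r+1},\qquad|G(l,u)|+|G(u,l)|\lesssim\sigma_{r+1}\ell_{r+1}.$$

For the last bound use $G(l,u)=\sum_{j=u}^{l-1}[G(j+1,j)+(g_j-g_u)^Ts_j]$ and $G(l,u)+G(u,l)=(g_l-g_u)^T(x_l-x_u)$. Now apply

$$G(k,l)=G(k,u)+G(u,l)+(g_u-g_l)^T(x_k-x_u)$$

and the same identity with $k,l$ exchanged. The additional terms are $O^*(\Lambda_r^{-1/8}\sigma_r\ell_r)$. Hence, with $\delta_r=K_r^{-C}\sigma_r\ell_r$,

$$G(k,l),\ G(l,k)\ge4\delta_r\quad(l>k),\qquad\sum_{j>r}\delta_j\le\delta_r.\tag{5.1}$$

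Let $M$ be the regularized maximum of $N+1$ variables [6]. It is the convolution of $\max_it_i$ with a product of smooth even probability densities supported in $[-1,1]$. It is smooth, convex and nondecreasing, and its derivatives of each positive order are bounded. It commutes with adding a constant to all arguments and is at most $\max_it_i+1$. It equals $t_i$ when $t_i$ exceeds the other arguments by 2.

Put $\psi_k(x)=f_k+g_k^T(x-x_k)$. For a fixed $R$, define $F_R=\psi_{RN}$ and

$$F_r=\delta_rM\big(\psi_{rN}/\delta_r,\dots,\psi_{rN+N-1}/\delta_r,\ F_{r+1}/\delta_r\big),\qquad r=R-1,\dots,0.$$

These functions are convex. Backward induction with (5.1) shows that $F_r\le\max_{rN\le l\le RN}\psi_l+\sum_{j\ge r}\delta_j$, and that $F_r=\psi_k$ near $x_k$ for $rN\le k\le RN$.

The gradient of $F_r$ lies in the convex hull of the corresponding $g_k$, whose diameter is $O^*(\sigma_r)$. Let $b_r,c_r$ be the suprema of the norms of the second and third derivatives of $F_r$. Subtracting $\psi_{rN}$ from all arguments and using the chain rule gives

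$$b_r\le b_{r+1}+C_NK_r^C\frac{\sigma_r}{\ell_r},\qquad c_r\le c_{r+1}+C_NK_r^C\Big(\frac{b_{r+1}}{\ell_r}+\frac{\sigma_r}{\ell_r^2}\Big),$$

where $C_N$ depends only on $N$. For $r\ge1$ this yields $b_r=O(\Lambda_r^{-1/3})$ and $c_r=O(\Lambda_r^{-1/5})$, uniformly in $R$. Hence $b_0,c_0$ are bounded uniformly in $R$.

By the Arzelà–Ascoli theorem, a subsequence of the functions $F_0$ converges locally in $C^2$ as $R\to\infty$. The limit is convex, has bounded Hessian and interpolates all the data. To bound its level sets, add a smooth convex function with bounded Hessian which vanishes on a ball containing the iterates and grows quadratically. □

In particular, the boundedness assumption on the scaling matrices in Theorem 4 of [16] cannot be dropped for the matrices which CG–LBFGS–2 itself generates.

## 6 Strongly Convex Problems

We use the following result of [17]. Finite data are interpolated by a convex function with $L$-Lipschitz gradient if and only if $G(k,l)\ge\|g_k-g_l\|^2/(2L)$ for all $k,l$.

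**Lemma 8.** *Suppose that finite data satisfy, for some $0<\chi\le1$ and all $k,l$,*

$$G(k,l)\ge\chi\big(\|x_k-x_l\|^2+\|g_k-g_l\|^2\big).\tag{6.1}$$

*Then they are interpolated by some $f\in C^\infty$ with $(\chi/2)I\preceq\nabla^2f\preceq(4/\chi)I$.*

*Proof.* After subtraction of $\chi\|x\|^2/2$, the data satisfy the quoted condition with $L=2/\chi$. Interpolate them, add the quadratic back and mollify. The Hessian then lies between $\chi I$ and $(3/\chi)I$. The finitely many errors in values and gradients tend to zero with the mollification radius. They can therefore be removed by an arbitrarily small combination of fixed smooth functions with compact support. □

**Theorem 9.** *Let $0<\mu<1/2$ and $\mu<\eta<1$. There are $c,C>0$ such that the following holds whenever $m_0\le m\le N$ and $\kappa\ge N^C$. There are $f\in C^\infty(\mathbb R^7)$ with $0\prec M_lI\preceq\nabla^2f\preceq M_uI$ and $M_u/M_l\le\kappa$, and a run of the Algorithm satisfying (2.1) and (2.2), for which*

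$$\|g_k\|\ge\tfrac12\|g_0\|,\qquad f(x_k)-\min f\ge\frac{f(x_0)-\min f}{4\kappa}\qquad(0\le k\le\kappa^{cm}).$$

*Proof.* Use one closed model cycle throughout. Put $\Delta=-\bar f_N$, so that $\bar x_N=-\Delta\bar e$. By Lemma 5(a), $\Delta^{\pm1}\lesssim1$.

*The first cycle.* Apply Lemma 6 to an isometry and $H=I$, with $L_+=\Lambda$, $w_+=w_0$ and $\theta=1-K^{-C'}$ for a large constant $C'$. Assign the values $\bar f_i$ for $i<N$ and $-(1+\theta)\Delta/2$ for $i=N$.

Up to $O^*(\Lambda^{-15})$, both gaps between $0$ and $N$ equal $(1-\theta)\Delta/2$, and the other gaps differ from the model gaps by $O^*(1-\theta)$. So all gaps are $\gtrsim1$, and (2.2) holds. Multiply points and gradients by $\sigma=\Lambda/(\theta\|\bar g_0\|)$ and values by $\sigma^2$. This does not change $H_+$. After translation we have $x_N=0$, $f_N=0$ and $g_N=\Lambda e$, with $\|e\|=1$.

*The later cycles.* For $1\le r\le\Lambda^{1/2}$ apply Lemma 6 with

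$$L_r=\Lambda-(r-1)\Delta/\Lambda,\qquad J_r=J[\iota_r,e,L_r,w_0],\qquad\theta=L_{r+1}/L_r.$$

Here $\iota_{r+2}=\iota_r$, and $\iota_1,\iota_2$ have orthogonal ranges. Let $k=rN+i$ with $0\le i<N$. From (4.2), (4.3) and $L_re^TE_r=\bar g_0^T$ we obtain

$$x_k=x_{rN}+\iota_rv_i+O^*(1/\Lambda),\qquad x_{(r+1)N}-x_{rN}=O^*(1/\Lambda),\tag{6.2}$$

$$e^Tx_k=\big(\bar g_0^T\bar x_i-(r-1)\Delta\big)/\Lambda+O^*(\Lambda^{-2}).\tag{6.3}$$

Define $f_k=\psi_k(x_k)$, where

$$\psi_k(x)=\varphi_i-w_i^Tv_i+\big(\Lambda e+\iota_r(w_i-w_0)\big)^Tx+\tfrac12\big(e^Tx-\bar g_0^T\bar x_i/\Lambda\big)^2.$$

Then $\nabla\psi_k(x_k)=g_k+O^*(\Lambda^{-2})$ and $f_k=\bar f_i-(r-1)\Delta+O^*(\Lambda^{-1/2})$. The second relation and Lemma 5(a) give the decrease condition in (2.2).

We verify (6.1) with $\chi\gtrsim1$. In Cases a) and b), let $l=r'N+i'\ne k$ be another index with $r'\ge1$.

Case a). Suppose that $i=i'$, and that either $i=0$ or $r-r'$ is even. Then $\psi_k=\psi_l$, and both $x_k-x_l$ and $g_k-g_l$ are $O^*(|r-r'|/\Lambda)$. By (6.3),

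$$G(k,l)=\tfrac12\big(e^T(x_k-x_l)\big)^2+O^*(\Lambda^{-2})\|x_k-x_l\|\gtrsim(r-r')^2/\Lambda^2.$$

Case b). For the other such pairs, subtract the linear function $\Lambda e^Tx$, which changes no gap. By (6.2), the point, gradient and value with index $k$ are then within $O^*(\Lambda^{-1/2})$ of

$$\iota_rv_i,\qquad\iota_r(w_i-w_0),\qquad\varphi_i-w_0^Tv_i.$$

Up to this error, $G(k,l)$ equals the model gap $G(i,i')$ if $r-r'$ is even, and the sum of model gaps $G(i,0)+G(0,i')$ if it is odd. It is therefore $\gtrsim1$, while points and gradients differ by $O^*(1)$.

Case c). Suppose that one index is less than $N$. Divide points and gradients by $\sigma$ and values by $\sigma^2$. All data with indices at least $N$ are then within $O^*(1/\Lambda)$ of those with index $N$. So (6.1) follows from the gaps of the first cycle.

Lemma 8 now gives $f$ with $M_u/M_l\le K^C$. Take $K=\kappa^{1/C}\ge N$. The run has at least $\Lambda^{1/2}=\kappa^{p/(40C)}$ steps, and $p\ge m/36$.

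In the first cycle $\|g_0\|\le\sqrt2\sigma$ and $\|g_k\|\ge(1-O^*(\Lambda^{-16}))\sigma$. Afterwards $\|g_k\|\ge\Lambda-1=\theta\|g_0\|-1$. This proves the first assertion. The second follows from

$$\|\nabla f\|^2/(2M_u)\le f-\min f\le\|\nabla f\|^2/(2M_l).\qquad\square$$

By Lemma 2, every run which does not stop earlier halves the gradient norm within $O(Nm^2\kappa^{m+2}\log\kappa)$ iterations. In the range of Theorem 9 the worst-case count is therefore $\kappa^{\Theta(m)}$.

## 7 Conclusions and Future Work

The two scaling strategies of [16] share one convergence theorem, but their worst cases are very different. CG–LBFGS–1 makes a steepest descent step in every cycle. The calculation of Lemma 2 with $H=I$ thus bounds its work by $O(N\kappa\log(1/\varepsilon))$ iterations for relative accuracy $\varepsilon$ in $f$. For $m_0\le m\le N$ and $\kappa\ge N^C$, CG–LBFGS–2 can need $\kappa^{cm}$ iterations, and without strong convexity it can fail. No choice of $0<\mu<1/2$ and $\mu<\eta<1$ excludes this behavior.

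These results say nothing about memories as small as the value $m=3$ used in [16], or about $m>N$. The step-sizes are chosen among those which the line search conditions allow, so exact line searches and particular line search codes are not covered. Natural next problems are to find the least memory for which convergence can fail, and to decide whether exact line searches prevent the failure.
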